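# Finite Growth Models Saturate Every Rank Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank test maps polynomials, or probability distributions, linearly to matrices and measures complexity by the rank of the image. Hankel matrices, partial derivatives, shifted partial derivatives and Young flattenings are examples. It is shown that every such test is nearly maximized by small finite growth models (FGM). On forms of degree $n$ in $N$ variables, a generic FGM (algebraic branching program) of width $2^{O(1/\epsilon)}Nn^{11}$ attains a fraction $1-\epsilon$ of the largest rank attained by any form. The matrices may have any size and no hardness assumption is made. Consequently rank methods cannot cross the chasm at depth four, and no subadditivity argument based on them can separate the permanent from the determinant.

The same saturation holds for probability tables and recursive stochastic FGMs of polynomial size. Without recursion, a stochastic FGM of polynomial size can have exactly full rank across every cut. A hidden Markov model for it then needs, in every ordering of the observations, as many states as the worst distribution does.

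**Keywords:** *Finite Growth Model (FGM), Hidden Markov Model (HMM), Algebraic Branching Program, Sum-Product Network, Rank Method, Barrier, Depth Reduction, Balanced Chain.*

## 1 Introduction

Matrix rank is the basic tool for deciding what a small model can express. The Hankel matrix of a hidden Markov model has rank at most its number of states, and both realization theory [4] and spectral learning [14] rest on this fact. Most lower bounds for arithmetic circuits follow the same pattern with more elaborate matrices [13, 18, 19, 20]. In each case the object is mapped linearly to a matrix, and small models are shown to give small rank. We call any such linear map a *rank test*.

Ristad and Yianilos [21] introduced finite growth models as a common generalization of HMMs, stochastic grammars and transducers. The value of an FGM is a sum, over the paths of a directed acyclic graph (DAG), of products of edge weights. Weights may be tied, a weight may itself be an FGM, and different paths may generate the observations in different orders. They suggested that this freedom makes FGMs more expressive than HMMs. One would therefore like to know which matrix replaces the Hankel matrix. This paper shows that none does. We prove that:

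1. for every rank test on forms, FGMs of polynomial width attain a fraction $1-\epsilon$ of the maximum possible rank (theorem 2);
2. for every rank test on probability tables, so do recursive stochastic FGMs of polynomial size (theorem 3);
3. a nonrecursive stochastic FGM of polynomial size can have exactly maximal rank across every partition of its coordinates (theorem 4); and
4. any lower bound that a rank method proves for any form, it also proves up to a factor of three for a branching program of polynomial size (corollary 1).

The last item concerns a central program of algebraic complexity. Depth reduction [1, 15, 22] writes a form with a polynomial size circuit as a sum of $(nN)^{O(n/t)}$ products of forms of degree at most $t$. Rank methods give lower bounds of the same shape [9, 13, 16], and an unbounded improvement of the constant in the exponent would separate VP from VNP. Corollary 1 shows that no rank method gives this improvement.

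The closest earlier work is that of Efremenko, Garg, Oliveira and Wigderson [5], continued in [10]. They proved unconditional limits on all rank methods for tensor rank and Waring rank. To our knowledge no such limit was known for depth four or for branching programs. Limits on particular tests appear in [6, 11]. The algebraic natural proofs barrier [8, 12] covers nonlinear tests too, but it is conditional and requires the test to be efficiently computable.

For multilinear models, Raz [20] constructed a small circuit of full rank across every balanced cut. Theorem 3 is an approximate analogue for all rank tests. For multilinear branching programs, ranks across cuts give a nearly quadratic lower bound [2]. Fabris, Limaye, Srinivasan and Yehudayoff [7] reduced the existence of full rank programs to a problem about balanced chains of sets, and obtained size $n^{O(\log n/\log\log n)}$. Kush [17] announced a polynomial bound by a different construction from ours; our understanding is that a gap was later found in that argument. We claim no priority for the statement of theorem 4, and its proof does not depend on [17].

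The main idea can be sketched briefly. Suppose a test $M$ has small rank on all products $g\otimes h$ across some cut of the coordinates. After a few rows and columns are deleted it has the form

$$M(g\otimes h)=P(g)Q(h)+P'(h)Q'(g)$$

with small inner dimensions. This much is a case of the decomposition in [5]. We observe that the two terms are *almost unique*, and so change little when a coordinate crosses the cut. Now turn the cut, a coordinate or two at a time, until its sides have been exchanged. If the rank on products is small throughout, the first term has changed little, and yet it has become the second. This forces $M$ to have small rank everywhere. Hence a short sum of products captures a constant fraction of the maximum rank. Applied recursively, this costs only a constant factor at each of $O(\log n)$ levels.

Section 2 gives definitions and shows how to amplify rank. Section 3 contains the turning argument. Sections 4 and 5 construct the models, and section 6 draws the consequences. The proofs of the four theorems are self-contained.

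## 2 Models and Rank Tests

We work over the reals, and logarithms have base 2.

**Definition 1** *An FGM is a DAG with one source and one sink, parallel edges allowed, in which each edge carries a constant times a variable. Its value is the sum over source-sink paths of the product of their labels. It has length $n$ and width $w$ if its vertices lie in layers $0,\ldots,n$ of at most $w$ vertices each, and its edges join consecutive layers. In a recursive FGM an edge may also carry a constant, or a constant times the value of a previously defined submodel. The size is the total number of edges, with each submodel counted once.*

In [21] the constants are choice values, the variables stand for tied observation functionals, and everything is nonnegative. We allow signs during the proofs and restore positivity with proposition 1.

For probability models on $[N]^n$ we use a variable $x_{i,a}$ for the event that coordinate $i$ has value $a$. Let $V_i$ be the span of $x_{i,1},\ldots,x_{i,N}$, and let $V_I=\bigotimes_{i\in I}V_i$. A table $p$ is identified with $\sum_a p(a)\prod_i x_{i,a_i}\in V_{[n]}$.

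**Definition 2** *Give $x_{i,a}$ the scope $\{i\}$ and give constants the empty scope. An FGM has stochastic form if it has scope $[n]$, each submodel has a scope $I\subseteq[n]$, and along each source-sink path of the model or of a submodel the scopes of the labels partition its scope.*

With positive constants, such a model is a positive multiple of a stochastic FGM on the same graph. To see this, normalize the submodels first, absorbing their masses into the constants. Then multiply the constant on each edge $u\to v$ by $\beta_v/\beta_u$, where $\beta_v$ is the total mass of the paths from $v$ to the sink. The multiple does not affect rank.

**Definition 3** *A rank test on a finite dimensional space $U$ is a linear map $M:U\to\mathrm{Hom}(E,E')$, where $E$ and $E'$ have any finite dimensions. Put $R(M)=\max_{u\in U}\operatorname{rank}M(u)$. A set $X\subseteq U$ has gap $\gamma$ if for every rank test $M$ on $U$ some $f\in X$ satisfies $\operatorname{rank}M(f)\ge R(M)/\gamma$. We write $kX$ for the set of linear combinations of at most $k$ members of $X$.*

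**Proposition 1**

1. *The image of a set of gap $\gamma$ under a linear surjection has gap $\gamma$.*
2. *Let $B$ be a multilinear map from $U_1\times\cdots\times U_j$ to matrices, and let $X_i\subseteq U_i$ have gap $\gamma_i$. The maximum rank of $B$ on $\prod X_i$ is at least its maximum rank on $\prod U_i$ divided by $\prod\gamma_i$.*
3. *Fix an FGM except for its constants. If some real constants give its value rank at least $r$ under $M$, then almost all positive constants do.*

**proof:** For the first part compose the test with the surjection. For the second replace the arguments one at a time. For the third, some minor of order $r$ is a nonzero polynomial in the constants. $\Box$

Most of our computations use one block form. Given $f$ with $\operatorname{rank}M(f)=r$, choose bases in which

$$M(f)=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad M(u)=\begin{pmatrix}M_{11}(u)&M_{12}(u)\\M_{21}(u)&M_{22}(u)\end{pmatrix}.$$

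We call the test $M_{22}$ the *residual* of $M$ at $f$. Over the field of rational functions in $t$, the rank of $M(f+tu)$ is $r$ plus the rank of the Schur complement

$$S_u(t)=tM_{22}(u)-t^2M_{21}(u)\,(I+tM_{11}(u))^{-1}M_{12}(u).\tag{1}$$

All but finitely many real $t$ give the same rank.

**Lemma 1** *Let $f_1,\ldots,f_k\in U$ and $M_0=M$, and let $M_i$ be the residual of $M_{i-1}$ at $f_i$. Put $r_i=\operatorname{rank}M_{i-1}(f_i)$ and $r=\sum r_i$. Then some linear combination of the $f_i$ has rank at least $r$ under $M$, and*

$$R(M)\le 2r+R(M_k).$$

**proof:** The constant term of $S_u(t)/t$ is $M_{22}(u)$. Hence $\operatorname{rank}M(f_1+tu)\ge r_1+\operatorname{rank}M_1(u)$ for suitable $t$, and the first claim follows by induction on $k$. Passing from $M_{i-1}$ to $M_i$ deletes $r_i$ rows and $r_i$ columns, which gives the second. $\Box$

Note that passing to a residual never increases the rank of any $u$.

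**Lemma 2**

1. *If $X$ has integer gap $\gamma$, then $\gamma X$ has gap 3.*
2. *If each $X_i\subseteq U_i$, $1\le i\le k$, is closed under scalar multiples and has gap $\gamma$, then $\prod X_i$ has gap $\gamma+2$ in $\bigoplus U_i$.*

**proof:** For the first part take $k=\gamma$ in lemma 1 and choose each $f_i\in X$ to maximize $r_i$. Then $r_i\ge R(M_{i-1})/\gamma\ge R(M_k)/\gamma$, so $R(M_k)\le r$.

For the second choose $f_i\in X_i$ to maximize $r_i$. Then

$$R(M_k)\le\sum_iR(M_k|_{U_i})\le\sum_iR(M_{i-1}|_{U_i})\le\gamma r.\qquad\Box$$

Higher terms of Eq. 1 bring the gap close to one. Bläser, Jindal and Pandey [3] used these terms in a similar way to approximate the rank of a matrix space.

**Lemma 3** *If $X$ has gap 3 and $0<\epsilon<1$, then $kX$ has gap $1/(1-\epsilon)$ for some $k=2^{O(1/\epsilon)}$.*

**proof:** Put $R=R(M)$ and $\ell=\lceil2/\epsilon\rceil$. Suppose $f$ has rank $r<(1-\epsilon)R$. Expand Eq. 1 as $S_u(t)=\sum_{j\ge1}t^j\mu_j(u)$. The entries of $\mu_j$ are forms of degree $j$ in $u$. Fix $u$ of rank $R$, so that $\operatorname{rank}S_u>\epsilon R$, and let $\delta=\max_{j\le\ell}\operatorname{rank}\mu_j(u)$.

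We first bound $\delta$ from below. Let $\Pi$ be a constant matrix whose kernel is the sum of the images of $\mu_1(u),\ldots,\mu_\ell(u)$. Then $\Pi S_u$ is divisible by $t^{\ell+1}$ and has rank $p\ge\epsilon R-\ell\delta$. A nonzero minor of order $p$ of $\Pi S_u$, multiplied by $\det(I+tM_{11}(u))$, is a minor of order $r+p$ of $\mathrm{diag}(I,\Pi)M(f+tu)$. It is thus a nonzero polynomial of degree at most $r+p$ that is divisible by $t^{(\ell+1)p}$. So $p\le r/\ell\le\epsilon R/2$, and $\delta\ge\epsilon R/(2\ell)$.

Let $j$ attain $\delta$, and let $\tilde\mu$ be the symmetric multilinear map with $\tilde\mu(v,\ldots,v)=\mu_j(v)$. By proposition 1 there are $f_1,\ldots,f_j\in X$ with $\operatorname{rank}\tilde\mu(f_1,\ldots,f_j)\ge\delta/3^j$. Since

$$j!\,\tilde\mu(f_1,\ldots,f_j)=\sum_{J\subseteq[j]}(-1)^{j-|J|}\mu_j\Big(\sum_{i\in J}f_i\Big),$$

some $v\in\ell X$ has $\operatorname{rank}\mu_j(v)\ge\delta/6^\ell$.

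Let $s=\operatorname{rank}S_v$. Over the principal ideal domain $\mathbb R[[t]]$ the matrix $S_v/t$ is a product with inner dimension $s$. Its coefficient of $t^{j-1}$, which is $\mu_j(v)$, therefore has rank at most $js$. Replacing $f$ by a suitable $f+tv$ thus raises the rank by

$$s\ge\frac{\epsilon R}{2\ell^26^\ell}.$$

Start from $f=0$ and repeat. After $2^{O(1/\epsilon)}$ steps, each using at most $\ell$ members of $X$, the rank is at least $(1-\epsilon)R$. $\Box$

## 3 Turning a Cut

In this section $U$ is a tensor product of finitely many spaces, called *legs*. For a set $S$ of legs let $U_S$ be their tensor product, and let $\bar S$ be the complementary set. A *product across $S$* is a tensor $g\otimes h$ with $g\in U_S$ and $h\in U_{\bar S}$. Let $\rho_S(M)$ be the maximum rank of $M$ on these products. Clearly $\rho_S=\rho_{\bar S}$.

**Definition 4** *A test $A$ has an $S$-factorization of size $a$ if*

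$$A(g\otimes h)=P(g)Q(h)\qquad(g\in U_S,\ h\in U_{\bar S}),$$

*where $Q(h):E\to\mathbb R^a$ and $P(g):\mathbb R^a\to E'$ depend linearly on their arguments. The cover number $\tau(A)$ is the least value of $\operatorname{codim}E_0+\dim E_0'$ over subspaces $E_0\subseteq E$ and $E_0'\subseteq E'$ such that $A(u)E_0\subseteq E_0'$ for all $u\in U$.*

The order of the factors matters: an $S$-factorization is different from an $\bar S$-factorization. We use the following facts.

1. We have $R(A)\le\tau(A)$. Also $\tau(A\pm B)\le\tau(A)+\tau(B)$, by intersecting the subspaces of $E$ and adding those of $E'$.
2. Sizes of $S$-factorizations add under sums and differences of tests.
3. Moving a leg of dimension $\kappa$ into or out of $S$ multiplies the size by at most $\kappa$. Indeed, for $v=\sum_iv_ie_i$ in that leg, $P(g)Q(v\otimes h)=\sum_i[v_iP(g)]\,Q(e_i\otimes h)$, and the other direction is symmetric.

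The first lemma is the bilinear case of the idea of [5].

**Lemma 4** *Let $\rho=\rho_S(M)$. Then $M=A+B+Z$, where $A$ has an $S$-factorization of size $\rho$, $B$ has an $\bar S$-factorization of size $\rho$, and $\tau(Z)\le2\rho$.*

**proof:** Write $M(g,h)$ for $M(g\otimes h)$. Take the block form at a product $g_0\otimes h_0$ of rank $\rho$. At $(g_0+sg,\,h_0+th)$ the rank is at most $\rho$ for all $s,t$, and $M_{11}$ has constant term $I$. So at this point

$$M_{22}=M_{21}M_{11}^{-1}M_{12}$$

as power series in $s$ and $t$. The blocks $M_{21}$ and $M_{12}$ have no constant term. Comparing coefficients of $st$ gives

$$M_{22}(g,h)=M_{21}(g,h_0)\,M_{12}(g_0,h)+M_{21}(g_0,h)\,M_{12}(g,h_0).\tag{2}$$

Let $A$ and $B$ be the two terms on the right, placed in the lower right block and extended linearly to $U$. Then $Z=M-A-B$ is supported on $\rho$ rows and $\rho$ columns. $\Box$

The next lemma says that this decomposition is almost unique.

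**Lemma 5** *If $A$ has an $S$-factorization of size $a$ and $B$ has an $\bar S$-factorization of size $a$, then both $\tau(A)$ and $\tau(B)$ are at most $\tau(A-B)+3a$.*

**proof:** First suppose that $A$ and $B$ are the same test $M$, so that

$$M(g,h)=P(g)Q(h)=P'(h)Q'(g).$$

Choose $g_0,h_0$ and the block form as in lemma 4, and put

$$E_0=\ker M(g_0,h_0),\qquad E_0'=\operatorname{im}P(g_0)+\operatorname{im}P'(h_0).$$

Then $\operatorname{codim}E_0\le a$ and $\dim E_0'\le2a$. The space $E_0'$ contains the images of all $M(g_0,h)$ and all $M(g,h_0)$. In particular it contains $\operatorname{im}M(g_0,h_0)$, which is the first block of $E'$. It therefore also contains the images of $M_{21}(g_0,h)$ and $M_{21}(g,h_0)$, regarded as maps into the second block. By Eq. 2 it contains the image of $M_{22}(g,h)$. Hence $M(g,h)E_0\subseteq E_0'$. Products span $U$, so $\tau(M)\le3a$.

In general let $E_1,E_1'$ attain $\tau(A-B)$. The tests $A$ and $B$ induce the same test with values in $\mathrm{Hom}(E_1,E'/E_1')$. It inherits both factorizations, so its cover number is at most $3a$. Lifting the two subspaces that attain this number gives the claim. $\Box$

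**Definition 5** *A half turn is a sequence $S_0,\ldots,S_T$ of sets of legs, with $T\ge1$ and $S_T=\bar S_0$, in which each step removes at most one leg and inserts at most one leg. Let the integer $\kappa_t\ge1$ bound the dimension of each leg moved between $S_{t-1}$ and $S_t$. Put $b_0=\kappa_1+\kappa_T$, and $b_t=\kappa_t+\kappa_{t+1}$ for $0<t<T$.*

**Theorem 1** *For any half turn, the tensors that are sums of $b_t$ products across $S_t$, for each $t=0,\ldots,T-1$, form a set of gap 16. The total number of products in such a sum is $2\sum_t\kappa_t$.*

**proof:** We first show that every test $M$ satisfies

$$R(M)\le14\Sigma,\qquad\text{where }\ \Sigma=\sum_{t=0}^{T-1}b_t\rho_t\ \text{ and }\ \rho_t=\rho_{S_t}(M).\tag{3}$$

For $t<T$ write $M=A_t+B_t+Z_t$ by applying lemma 4 to $S_t$. Since $S_T=\bar S_0$, for $t=T$ we may take

$$A_T=B_0,\qquad B_T=A_0,\qquad Z_T=Z_0.$$

Fix $t\ge1$ and let $J=S_{t-1}\cup S_t$. This set differs from each of $S_{t-1}$ and $S_t$ by at most one leg. So $A_{t-1}-A_t$ has a $J$-factorization and $B_t-B_{t-1}$ has a $\bar J$-factorization, each of size $\kappa_t(\rho_{t-1}+\rho_t)$. The difference of these two tests is $Z_t-Z_{t-1}$. By lemma 5,

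$$\tau(A_{t-1}-A_t)\le(2+3\kappa_t)(\rho_{t-1}+\rho_t)\le5\kappa_t(\rho_{t-1}+\rho_t).$$

Summing over $t$, and using $\rho_T=\rho_0$, gives

$$\tau(A_0-B_0)=\tau(A_0-A_T)\le5\Sigma.$$

Apply lemma 5 once more, now to $A_0$ and $B_0$. Each has cover number at most $5\Sigma+3\rho_0$. Therefore $\tau(M)\le10\Sigma+8\rho_0$. Since $b_0\ge2$, this proves Eq. 3.

Now use lemma 1. For each $t$ in turn choose $b_t$ products across $S_t$, each of maximum rank under the current residual. Let $r$ be the sum of these ranks and $M'$ the final residual. Each product chosen across $S_t$ contributed at least $\rho_{S_t}(M')$. So Eq. 3, applied to $M'$, gives $R(M')\le14r$. Hence $R(M)\le16r$, and some linear combination of the chosen products has rank at least $r$. $\Box$

Exchanging two legs of dimension $K$ in a single step costs $K$ and not $K^2$. The constructions below depend on this.

## 4 Models with Tied Weights

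The *complete* FGM of length $n$ and width $w$ has $w$ vertices in each inner layer, and one edge for each variable between any two vertices in consecutive layers. Its values are the products of $n$ matrices of linear forms, of shapes $1\times w,\ w\times w,\ \ldots,\ w\times1$.

**Theorem 2** *For all $n,N\ge1$ and $0<\epsilon<1$ there is a width $w\le2^{O(1/\epsilon)}Nn^{11}$ with the following property. For every rank test $M$ on forms of degree $n$ in $N$ variables, and almost all positive constants, the value $F$ of the complete FGM of length $n$ and width $w$ satisfies*

$$\operatorname{rank}M(F)\ge(1-\epsilon)\,R(M).$$

**proof:** Let $U(K,m)$ be the space of $K\times K$ matrices of forms of degree $m$, where $1\le m\le n$. Say that a matrix of such forms has width $w$ if it is a product of $m$ matrices of linear forms with all inner dimensions at most $w$. A linear combination of $k$ matrices of width $w$ has width $kw$. Let $w(K,m)$ be the least $w$ for which the matrices of width $w$ have gap 3 in $U(K,m)$. When $m=1$ there are no inner dimensions, so $w(K,1)=0$.

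Let $m\ge2$. Let $V$ be the space of linear forms and $W_1=W_2=\mathbb R^K$. Multiplication gives a linear surjection

$$W_1\otimes V^{\otimes m}\otimes W_2\longrightarrow U(K,m).$$

Number the copies of $V$ from 1 to $m$, and put $h=\lfloor m/2\rfloor$. Start with the set $S_0$ consisting of $W_1$ and the legs $1,\ldots,h$, and make the following half turn:

1. exchange $W_1$ for $W_2$;
2. for $i=1,\ldots,h$, exchange leg $i$ for leg $h+i$;
3. if $m$ is odd, insert leg $m$.

Every cut in the turn separates $W_1$ from $W_2$, and divides the copies of $V$ into groups of sizes $h$ and $m-h$. A product across it therefore maps to a column of forms times a row of forms, with degrees $h$ and $m-h$ in some order. Theorem 1 uses at most

$$K'=2(K+nN)$$

products. Group them according to the order of the two degrees. By proposition 1 the matrices $G_1H_1+G_2H_2$ have gap 16, where each $G_i$ is $K\times K'$ and each $H_i$ is $K'\times K$. Rank is subadditive, so single products $GH$, with degrees $h$ and $m-h$ in either order, have gap 32.

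Put $w'=\max\{w(K',h),\,w(K',m-h)\}$. Deleting rows or columns is a linear surjection that does not increase width. So the matrices of width $w'$ have gap 3 among all possible $G$, and likewise among all possible $H$. The map $(G,H)\mapsto M(GH)$ is bilinear. By proposition 1, the matrices of width $\max\{K',w'\}$ have gap $32\cdot3\cdot3=288$ in $U(K,m)$. Lemma 2 now gives

$$w(K,m)\le288\max\{K',\ w(K',\lfloor m/2\rfloor),\ w(K',\lceil m/2\rceil)\}.$$

Start from $K=1$ and $m=n$. The recursion has depth $d=\lceil\log n\rceil$, and after $j$ steps $K\le3\cdot2^jnN$. Thus

$$w(1,n)\le3\cdot576^d\,nN=O(Nn^{11}).$$

Lemma 3 and proposition 1 finish the proof. $\Box$

A countable union of null sets is null, so a single $F$ serves any countable family of tests at once. The theorem extends to polynomials of degree at most $n$, with affine edge labels, by adding a homogenizing variable. The linear dependence on $N$ is necessary, because the matrix of a quadratic form of width $w$ has rank at most $2w$. Apart from the statement about positive constants, the proof holds over any field of characteristic zero.

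## 5 Probability Models

The proof above used commutativity to identify all cuts of the same size. In stochastic form different cuts give different scopes, and their number must be controlled. We do this first by sharing submodels, and then, for ranks across cuts, by choosing the orderings carefully.

### 5.1 Recursive Models

**Theorem 3** *For all $n,N\ge2$ and $0<\epsilon<1$ there is a recursive FGM of stochastic form and size $2^{O(1/\epsilon)}(nN)^{O(1)}$ with the following property. For every rank test $M$ on $V_{[n]}$, and almost all positive constants, its value $F$ satisfies $\operatorname{rank}M(F)\ge(1-\epsilon)R(M)$.*

**proof:** A scope has *level $2i$* if it is a union of at most three intervals and has at most $\lceil n/2^i\rceil$ elements. It has *level $2i+1$* if it is a union of at most four intervals and has at most $\lceil n/2^{i+1}\rceil$ elements. There are at most $(n+1)^8$ scopes of any level.

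We claim that for a scope $I$ of level $j$ there is a sequence of subsets, leading from some $A_0$ to $I\setminus A_0$, with two properties. It has at most $n$ steps, each removing at most one element and inserting at most one. Every member $A$, and its complement $I\setminus A$, has level $j+1$.

For even $j$, list $I$ in increasing order and slide its first half to its second as in steps 2 and 3 of the preceding proof. Each $A$ is consecutive in this list. So $A$ has at most three intervals, $I\setminus A$ has at most four, and both have at most $\lceil|I|/2\rceil$ elements.

For odd $j$, write $I$ as a disjoint union of intervals $J_1,\ldots,J_4$, some possibly empty, and let $A_0=J_1\cup J_2$. Remove $J_1$, insert $J_3$, remove $J_2$ and insert $J_4$, each one element at a time from left to right. Both sides always consist of at most three intervals. This proves the claim.

A *demand* of level $j$ is a list $I_1,\ldots,I_D$ of scopes of level $j$, with repetitions allowed. Its space is $V_{I_1}\oplus\cdots\oplus V_{I_D}$. Define

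$$D_0=1,\qquad D_{j+1}=12D_j+(n+1)^8(nN)^2.$$

For every demand of level $j$ and length at most $D_j$ we construct a system of submodels, of total size at most $z_j$, with one output for each entry. As its constants vary, the tuples of outputs will have gap 3 in the space of the demand. We use downward induction on $j$.

At level $d=2\lceil\log n\rceil$ each scope has at most one element. Every tuple can be written down directly, and $z_d=ND_d$ suffices.

Let $j<d$, and consider a scope $I$ that occurs $p\ge1$ times in the demand. Put $K=\lceil\sqrt p\rceil$. Arranging the $p$ entries in a square array gives a linear surjection from $W_1\otimes V_I\otimes W_2$ onto $V_I^p$, where $W_1=W_2=\mathbb R^K$. Make the half turn that starts at $\{W_1\}\cup A_0$, exchanges $W_1$ for $W_2$, and then follows the sequence of the claim.

Theorem 1 uses at most $2K+2nN$ products. Each is a column of $K$ tensors times a row of $K$ tensors, and their scopes have level $j+1$ and partition $I$. The total number of column entries is at most

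$$K(2K+2nN)\le3K^2+(nN)^2\le12p+(nN)^2.$$

Collect the column entries for all distinct scopes $I$ into a single demand, and the row entries into another. Both have level $j+1$ and length at most $D_{j+1}$. Forming the sums of products is a bilinear map from the spaces of these two demands to the space of the original one. By theorem 1 and lemma 2 its image has gap 18.

Supply its two arguments with the systems given by induction. By proposition 1 the outputs have gap $18\cdot9=162$. By lemma 2 a linear combination of 162 copies of the whole system, each with its own constants, has gap 3. Each sum of products is a submodel consisting of parallel paths of two edges. So we may take

$$z_j=162\,(2z_{j+1}+2D_jD_{j+1}+D_j).$$

Since $d=O(\log n)$, all the $D_j$ and $z_j$ are $(nN)^{O(1)}$. Apply the construction to the demand whose only entry is $[n]$. Its graph does not depend on the test. Lemma 3 and proposition 1 finish the proof. $\Box$

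### 5.2 Nonrecursive Models

For $A\subseteq[n]$, the *flattening* of a table across $A$ is the matrix whose rows are indexed by the values of the coordinates in $A$, and whose columns are indexed by the values of the rest. For these tests recursion is unnecessary and nothing need be lost. The reduction to the following lemma is that of [7].

**Lemma 6** *There is a constant $H$ such that, for each even $n$, some family $\mathcal X$ of $n^{O(1)}$ subsets of $[n]$ has the following property. For every $\sigma:[n]\to\{-1,1\}$ with sum zero, there is an ordering of $[n]$ each of whose prefix sets $C$ lies in $\mathcal X$ and satisfies $|\sum_{i\in C}\sigma(i)|\le H$.*

**proof:** Given $\sigma$ and an ordering, call the sum of the first $t$ signs the *height* at position $t\in\{0,\ldots,n\}$. We lower the heights by shuffling within ever shorter windows.

Put $\ell_r=n/2^r$ and

$$\Gamma_r=\{0,n\}\cup\{\lfloor j\ell_r\rfloor:\ 0<j<2^r,\ j\text{ odd}\}.$$

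The *windows* of round $r$ are the intervals between consecutive points of $\Gamma_r$. Start from the natural ordering and perform rounds $r=0,1,\ldots$ for as long as $\ell_r\ge\ell_*$, where $\ell_*$ is a large constant. Round $r$ permutes the elements within each of its windows. The invariant is that before round $r$ all heights on $\Gamma_r$ have absolute value at most $\sqrt{\ell_r}$. It holds for $r=0$. When the process ends, every position is within $\ell_*+1$ of the current grid. All heights are then bounded by $H=\lceil\sqrt{\ell_*}+\ell_*+1\rceil$.

Consider a window of round $r$ and write $\ell=\ell_r$. Its length is within 1 of $\ell$ or $2\ell$. Its interior contains $u\in\{1,2\}$ points of $\Gamma_{r+1}$, which cut it into segments of length at least $\ell/2-1$. Call a permutation of the window *successful* if it makes the heights at these points at most $\sqrt{\ell/2}$ in absolute value. Using a successful permutation in each window preserves the invariant.

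A uniform permutation is successful with probability at least an absolute constant $p\in(0,1)$. To see this, note that the permuted signs are distributed as independent fair signs conditioned on their sum. By Stirling's formula, a sum of between $\ell/4$ and $3\ell$ fair signs takes any given value with probability at most $c_2/\sqrt\ell$. It takes each value of the right parity in $[-2\sqrt\ell,2\sqrt\ell]$ with probability at least $c_1/\sqrt\ell$. Here $c_1,c_2>0$ are absolute constants. There are at least $(\sqrt\ell/2)^u$ successful choices of the $u$ heights with the right parities. By the invariant, each has conditional probability at least

$$\frac{(c_1/\sqrt\ell)^{u+1}}{c_2/\sqrt\ell}.$$

Their total is bounded below independently of $\ell$.

Now give each window of each round an infinite list of independent uniform permutations, chosen without reference to $\sigma$. For a given $\sigma$, use the first successful permutation in each list, and call its place in the list the *index* of the window. Put $\lambda=(1-p/2)^{-1}$. Conditioned on the lists of the windows processed earlier, an index $J$ is geometric with success probability at least $p$. Its conditional expectation of $\lambda^J$ is therefore at most 2.

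Define the *cone* of a position $t$ to consist of the windows, in each round $r$, that meet $[t-3\ell_r,\,t+3\ell_r]$. It has at most 14 windows in each round, and hence $q\le14\log n$ in all. For fixed lists and arbitrary indices, the final prefix set at $t$ depends only on the indices in its cone.

Indeed, by induction on $r$ these indices determine the prefix sets after round $r$ at all positions within $3\ell_r$ of $t$. Such a position lies in a window of the cone. All positions of that window are within $6\ell_r$ of $t$. So the prefix sets throughout the window before round $r$ are known, from the initial ordering if $r=0$, and otherwise from the induction hypothesis, since $6\ell_r=3\ell_{r-1}$. These sets and the window's index determine the new prefix set.

For fixed $\sigma$ and $t$, the indices in the cone sum to more than $L$ with probability at most $2^q\lambda^{-L}$. Choose an integer $L=O(\log n)$ that makes this at most $1/(2n+2)$.

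Let $\mathcal X_0$ contain, for every $t$, each prefix set at $t$ obtainable from positive indices on its cone with sum at most $L$. There are at most $2^L$ such assignments, so $|\mathcal X_0|\le(n+1)2^L$. This family depends only on the lists. By a union bound over $t$, it serves any given $\sigma$ with probability at least $1/2$. The union of $n+1$ independent copies fails for some $\sigma$ with probability at most $2^n2^{-n-1}<1$. $\Box$

**Theorem 4** *For even $n$ and $N\ge2$ there is a nonrecursive stochastic FGM on $[N]^n$, of size $(nN)^{O(1)}$, whose flattening across every $A\subseteq[n]$ has rank $N^{\min(|A|,\,n-|A|)}$.*

**proof:** The vertices are pairs $(C,z)$, where $C\in\mathcal X$ and $z$ is a word over $[N]$ of length at most $H$. The source and sink are $\emptyset$ and $[n]$, each paired with the empty word. Whenever $i\notin C$ and $C,C\cup\{i\}\in\mathcal X$, join each $(C,z)$ to each $(C\cup\{i\},z')$ by one edge for every variable $x_{i,a}$. Discard the vertices that lie on no source-sink path. The result has stochastic form and the stated size.

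Let $|A|=n/2$, and let $\sigma$ be $1$ on $A$ and $-1$ elsewhere. Choose constants in $\{0,1\}$ that follow the ordering of lemma 6 and use $z$ as a stack. When the absolute height rises, emit any symbol and push it. When it falls, pop a symbol and emit it. This matches each coordinate in $A$ with one outside $A$. The resulting table is 1 when all matched symbols agree and 0 otherwise, so its flattening is a permutation matrix.

By proposition 1, almost all positive constants make all balanced flattenings nonsingular at once. If $|A|<n/2$, extend $A$ to a set $A'$ of size $n/2$. A linear relation among the rows for $A$ gives one among the rows for $A'$, by fixing the values on $A'\setminus A$. So the rows for $A$ are independent. Larger sets follow by transposition, and normalization completes the proof. $\Box$

## 6 Consequences for Existing Methods

### 6.1 Lower Bounds by Rank

A rank method, in the sense of [5], has two ingredients. One is a set $\mathcal S$ of simple polynomials. The other is a rank test $M$, defined on a space containing $\mathcal S$ and the forms of degree $n$, whose rank on $\mathcal S$ is at most some $\rho>0$. The method concludes that $f$ is not a linear combination of fewer than $\operatorname{rank}M(f)/\rho$ members of $\mathcal S$.

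**Corollary 1** *There is a width $w=O(Nn^{11})$ for which the following holds. Suppose every FGM of length $n$ and width $w$ in $N$ variables is a linear combination of $s$ members of $\mathcal S$. Then no rank method proves a lower bound above $3s$ for any form of degree $n$. In particular, if $\mathcal S$ consists of the degree $n$ products of $\lceil n/t\rceil$ forms of degree at most $t$, where $1\le t\le n$, then no rank method proves a bound above $(nN)^{O(n/t)}$.*

**proof:** Take $F$ from theorem 2 with $\epsilon=2/3$. For every form $f$ of degree $n$,

$$\operatorname{rank}M(f)\le3\operatorname{rank}M(F)\le3s\rho.$$

For the last statement, sum over the vertices visited in every $t$th layer. This writes $F$ as a sum of at most $w^{\lceil n/t\rceil-1}$ products of the required kind. $\Box$

Since $\mathcal S$ is arbitrary, the corollary applies equally to other depth reductions, including any not yet discovered. An FGM with $v$ vertices is the determinant of an affine matrix of order $O(v)$ [23]. So determinants of order $O(Nn^{12})$ already attain a constant fraction of the maximum of every rank test. Choosing the test from a countable family, for example by a random restriction, does not avoid the conclusion, since one $F$ serves the whole family.

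This also explains a recurring pattern. Rank bounds first proved for polynomials believed to be hard have later been proved for iterated matrix multiplication [9, 16]. By theorem 2 such a transfer is always possible.

### 6.2 Hidden Markov Models

Consider an HMM that generates the coordinates in some fixed order, with parameters that may vary in time. Its flattening across the first half of that order has rank at most its number of states. For the distribution of theorem 4 it therefore needs $N^{n/2}$ states, whatever the order and even if negative weights are allowed.

This number suffices for every distribution when symbols are emitted on transitions. The machine remembers the first half of the observation, then draws the second half and reads it out. For exact representation, the advantage of FGMs over HMMs suggested in [21] is thus as large as it could be.

Spectral methods begin from a matrix, linear in the distribution, whose rank on the model is far below its generic value. Theorem 3 shows that recursive stochastic FGMs in general have no such matrix, even when their graph is known and only the weights are not. This does not by itself show that they are hard to learn.

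### 6.3 Limits and Open Questions

The loss $\epsilon$ in theorems 2 and 3 cannot be removed. When a model has fewer constants than the space has dimensions, its values satisfy some nonzero homogeneous equation $\Phi=0$. By [23] we may write $\Phi(f)=\det(A_0+A(f))$ with $A$ linear. For a nonzero linear functional $\phi$, the rank test $\phi(f)A_0+A(f)$ has determinant equal to a power of $\phi(f)$ times $\Phi(f)$. It is singular on the model and nonsingular in general. Our results therefore do not exclude arguments that exploit a vanishing relative drop in rank, nor general nonlinear methods.

We do not know whether the factor $2^{O(1/\epsilon)}$ can be made polynomial in $1/\epsilon$. Nor do we know whether theorems 3 and 4 can be combined, so that a nonrecursive stochastic FGM of polynomial size nearly maximizes every rank test.
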